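# A Short Proof and a Correction of the Error Bound for Tilted Gradient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Liu et al. (*Entropy* 2022, 24, 956, Theorem 2) bounds the error of gradient learning under the $t$-tilted loss by $C A_tB_t^{-1/2}m^{-\tau/(2n+4+6\tau)}$. With the printed values of $A_t$ and $B_t$, this theorem is false for every fixed $t\neq0$. We prove the same inequality, under the same assumptions and for all $t\ne0$, after one change: in $A_t$ and $B_t$, the tilt is divided by a power of the bandwidth. Counterexamples show that such a change is necessary. The proof tests the first-order condition against the error and applies one elementary inequality, with no operator approximation. It gives the announced rate whenever the tilt is small enough relative to the bandwidth.

**Keywords:** gradient learning; tilted empirical risk minimization; reproducing kernel Hilbert spaces; energy estimate

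## 1. Introduction

A variable matters for prediction when the regression function changes along it, so estimated partial derivatives are a natural tool for variable selection. Mukherjee and Zhou [1] introduced gradient learning (GL) for this purpose and analyzed it through integral operators. Mukherjee and Wu [2] treated classification. Mukherjee et al. [3] and Ye and Xie [4] studied GL on manifolds and sparse GL, respectively, by comparing the $L^2$ error with an excess risk. These works all concern averaged losses.

Liu et al. [5] replaced the average by the tilted risk of Li et al. [6]. Their main result, Theorem 2, asserts that the rate of [1] persists for every tilt $t$. Its proof uses a resolvent formula, an error decomposition, the approximation of one integral operator by another, a fractional power of the latter, and two lemmas from [1]. We know of no other proof and no earlier correction. Our contributions are the following.

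- **Short proof.** One energy estimate (Proposition 1) replaces the whole operator analysis. It uses neither the Hölder continuity of the density nor the $C^3$ smoothness of the kernel.
- **Corrected statement.** We prove the inequality of [5] with rescaled $A_t,B_t$ (Theorem 2), and the rate without these factors for small tilts (Corollary 1).
- **Necessity of the correction.** The printed statement cannot be proved, because it is false (Propositions 2 and 3).

Several ideas are borrowed. Lemma 1, which bounds a local quadratic form from below away from the boundary, is a short version of the comparison step in [3,4]. Testing an equation against the error is the standard energy method. That exponential losses must approach the square loss to guarantee regression consistency in general is familiar from Hu et al. [7] and Feng et al. [8]. No result from these papers is used in our proofs.

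Section 2 states the problem and proves the error bound. Section 3 gives the counterexamples, and Section 4 concludes.

## 2. Learning Objective

### 2.1. The Tilted Scheme

Let $X\subset\mathbb R^n$ be compact, let $Y\subseteq[-M,M]$, and let $\rho$ be a probability measure on $Z=X\times Y$ with marginal $\rho_X$ and regression function $f_\rho$. Write $\|\cdot\|_\rho$ for the norm of $(L^2_{\rho_X})^n$. Let $\mathcal H_K^n$ be the $n$-fold reproducing kernel Hilbert space of a Mercer kernel $K$ on $X$, and put $\kappa=\sup_xK(x,x)$. Then $|f(x)|^2\le\kappa\|f\|_K^2$ for $f\in\mathcal H_K^n$.

The symbol $\mathbb E$ denotes expectation over independent $z=(x,y)$ and $\tilde z=(\tilde x,\tilde y)$ with law $\rho$. Bounds on functions of $(z,\tilde z)$ are meant almost surely. For a bandwidth $0<s\le1$, set

$$d=x-\tilde x,\qquad w=e^{-|d|^2/2s^2},\qquad \omega=s^{-n-2}w,\qquad \ell_f=f(\tilde x)^\top d,\qquad V(f)=\omega(\tilde y-y+\ell_f)^2.$$

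For $t\ne0$ and $\lambda>0$, the scheme of [5] is

$$f_{\lambda,t}\in\arg\min_{f\in\mathcal H_K^n}\big\{\mathcal E(f,t)+\lambda\|f\|_K^2\big\},\qquad \mathcal E(f,t)=\frac1t\log\mathbb E\,e^{tV(f)}.\tag{1}$$

A minimizer exists, since $\mathcal E(\cdot,t)$ is nonnegative and, by dominated convergence, weakly sequentially continuous. Our results hold for every minimizer. The associated tilting weight is

$$\phi=e^{tV(f_{\lambda,t})}\big/\,\mathbb E\,e^{tV(f_{\lambda,t})}.$$

### 2.2. Main Results

The assumptions are those of [5], where our exponent $\tau$ is written variously as $\varsigma$, $\tau$ and $\zeta$.

**Assumption 1.** *The kernel is $C^3$, $\nabla f_\rho\in\mathcal H_K^n$, and the Taylor remainder $r=f_\rho(x)-f_\rho(\tilde x)-\ell_{\nabla f_\rho}$ satisfies $|r|\le c_v|d|^2$.*

**Assumption 2.** *We have $|x|\le M_X$. For some $\tau\in(0,2/3)$ and $c_l,c_h>0$,*

$$\rho_X\{x:\operatorname{dist}(x,\mathbb R^n\setminus X)\le s\}\le c_h^2s^{4\tau}\qquad\text{for all }s>0,$$

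*and $\rho$ has a density $p$ on $Z$ with $c_l\le p\le c_h$ and $|p(z)-p(\tilde z)|\le c_h|z-\tilde z|^\tau$.*

Both assumptions are in force throughout, as are the parameter choices of [5]:

$$\lambda=m^{-\frac{\tau}{n+2+3\tau}},\qquad s=(\kappa c_h)^{2/\tau}m^{-\frac1{n+2+3\tau}},\qquad m\ge(\kappa c_h)^{2(n+2+3\tau)/\tau}.$$

We write $\lesssim$ for an inequality up to a factor depending only on $n,\rho,K$ and the constants in the assumptions, and $\asymp$ when it holds in both directions. These factors never depend on $m$ or $t$. The density of $\rho_X$ lies between $c_l|Y|$ and $c_h|Y|$, where $|Y|>0$ is the Lebesgue measure of $Y$. The parameter choices and the substitution $x=\tilde x+sv$ give

$$s\le1,\qquad s^\tau\asymp\lambda,\qquad \mathbb E[\omega|d|^k]\lesssim s^{k-2}\quad(k=0,2,4).\tag{2}$$

As in [5], let $C_K$ be any upper bound for $|f_{\lambda,t}(x)|^2$ on $X$. For $\nu\ge0$, define

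$$A_t=B_t^{-1}=\exp\big(8|t|s^{-\nu}(M^2+C_KM_X)\big).\tag{3}$$

The inequality in question is

$$\|f_{\lambda,t}-\nabla f_\rho\|_\rho\le C\frac{A_t}{\sqrt{B_t}}\Big(\frac1m\Big)^{\frac{\tau}{2n+4+6\tau}}=C\frac{A_t}{\sqrt{B_t}}\sqrt\lambda.\tag{4}$$

Theorem 2 of [5] asserts (4) with $\nu=0$. We prove it with $\nu=n+3+\tau/2$, starting from an elementary inequality.

**Lemma 1.** *Every $h\in\mathcal H_K^n$ satisfies $\|h\|_\rho^2\lesssim\mathbb E[\omega\ell_h^2]+\lambda\|h\|_K^2$.*

**Proof of Lemma 1.** If $\operatorname{dist}(\tilde x,\mathbb R^n\setminus X)>s$, the ball of radius $s$ about $\tilde x$ lies in $X$. By rotational symmetry,

$$\int_X\omega\ell_h^2\,d\rho_X(x)\ge c_l|Y|\int_{|v|\le1}e^{-|v|^2/2}\big(h(\tilde x)^\top v\big)^2dv\gtrsim|h(\tilde x)|^2.$$

The remaining points $\tilde x$ have measure at most $c_h^2s^{4\tau}\lesssim\lambda$, and there $|h(\tilde x)|^2\le\kappa\|h\|_K^2$. Integrate over $\tilde x$. □

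**Proposition 1.** *Let $\varphi,\beta$ be bounded measurable functions on $Z\times Z$ with $B\le\varphi\le A$, where $0<B\le1\le A$. Suppose that $f\in\mathcal H_K^n$ satisfies*

$$\mathbb E\big[\varphi\,\omega\,\big(f_\rho(\tilde x)-f_\rho(x)+\ell_f+\beta\big)\ell_u\big]+\lambda\langle f,u\rangle_K=0\qquad\text{for all }u\in\mathcal H_K^n.\tag{5}$$

*Then $h=f-\nabla f_\rho$ satisfies*

$$\|h\|_\rho^2+\lambda\|h\|_K^2\lesssim\frac AB\big(\lambda+s^{-2}\|\beta\|_\infty^2\big).$$

**Proof of Proposition 1.** The inner bracket in (5) equals $\ell_h-r+\beta$. Taking $u=h$ gives

$$Q:=\mathbb E[\varphi\omega\ell_h^2]+\lambda\|h\|_K^2=\mathbb E[\varphi\omega(r-\beta)\ell_h]-\lambda\langle\nabla f_\rho,h\rangle_K.$$

Apply $ab\le(a^2+b^2)/2$ to both terms on the right and absorb $Q/2$. By Assumption 1 and (2),

$$Q\le\mathbb E[\varphi\omega(r-\beta)^2]+\lambda\|\nabla f_\rho\|_K^2\lesssim A\big(s^2+s^{-2}\|\beta\|_\infty^2+\lambda\big).$$

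Now $s^2\lesssim\lambda$, and Lemma 1 gives $Q\gtrsim B(\|h\|_\rho^2+\lambda\|h\|_K^2)$. □

**Remark 1.** Theorem 1 of [5] claims that $f_{\lambda,t}$ solves (5) with $\varphi=\phi$ and $\beta=0$. Lemma 1 of [5] claims that $B_t\le\phi\le A_t$ with $\nu=0$. Whenever these two claims hold, Proposition 1 already gives the printed theorem, with the better factor $\sqrt{A_t/B_t}$. Neither holds in general. The first replaces $y$ by $f_\rho(x)$ under the integral although $\phi$ depends on $y$. The second uses $\omega\le1$ although $\sup\omega=s^{-n-2}$.

The next theorem supplies the missing term $\beta$.

**Theorem 1.** *Let $t\ne0$, $h=f_{\lambda,t}-\nabla f_\rho$ and $\delta=|t|\,\|V(f_{\lambda,t})\|_\infty$. Then*

$$\|h\|_\rho^2+\lambda\|h\|_K^2\lesssim e^\delta\big(\lambda+\delta^2s^{-2}\big).\tag{6}$$

**Proof of Theorem 1.** All integrands are bounded, so we may differentiate (1) in any direction $u$. This gives

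$$\mathbb E\big[\phi\,\omega\,(\tilde y-y+\ell_{f_{\lambda,t}})\ell_u\big]+\lambda\langle f_{\lambda,t},u\rangle_K=0.$$

Put $B=\operatorname{ess\,inf}\phi$ and $A=e^\delta B$. Then $B\le\phi\le A$, and $\mathbb E\phi=1$ gives $0<B\le1\le A$. The noise $\xi=(\tilde y-f_\rho(\tilde x))-(y-f_\rho(x))$ has mean zero given $(x,\tilde x)$, so $B\,\mathbb E[\omega\xi\ell_u]=0$. Subtracting this identity yields (5) with

$$\varphi=\phi,\qquad\beta=(1-B/\phi)\,\xi,\qquad|\beta|\le4M(1-e^{-\delta})\le4M\delta.$$

Proposition 1 gives (6). □

**Theorem 2.** *With $\nu=n+3+\tau/2$, inequality (4) holds for all $t\neq0$ and all admissible $m$, with $C$ independent of $m$ and $t$.*

**Proof of Theorem 2.** Since $w|d|^2\le s^2$, $w|d|\le1$ and $|d|\le2M_X$, we have

$$\delta\le|t|s^{-n-2}\big(8M^2+2C_K\min\{s^2,2M_X\}\big)\le s^{\nu-n-2}\log A_t.\tag{7}$$

Hence $e^\delta\le1/B_t$ and $\delta^2s^{-2}\le s^\tau(\log A_t)^2\lesssim\lambda A_t^2$. By (6), $\|h\|_\rho^2\lesssim\lambda A_t^2/B_t$. □

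This completes the proof of the corrected main theorem.

**Remark 2.** If $C$ may depend on $t$, it is enough to take $\nu=n+2$, which just restores the factor omitted in Lemma 1 of [5]. Indeed, (7) then gives $\delta\le\log A_t$, while $s^{-2}\le s^{\tau-n-2}\lesssim\lambda|t|^{-1}\log A_t$. Thus $\delta^2s^{-2}\lesssim\lambda|t|^{-1}A_t^2$, and (6) gives (4) with $C\lesssim(1+|t|^{-1})^{1/2}$. For either value of $\nu$, the bound diverges when $t$ is fixed and $m\to\infty$. Proposition 2 shows that no valid bound can tend to zero in that regime.

For small tilts, the factors $A_t,B_t$ and the unspecified number $C_K$ can be removed.

**Corollary 1.** *If $0<|t|\le s^{n+3+\tau/2}$, then $\|f_{\lambda,t}\|_K\lesssim1$ and*

$$\|f_{\lambda,t}-\nabla f_\rho\|_\rho\lesssim m^{-\frac{\tau}{2n+4+6\tau}}.$$

**Proof of Corollary 1.** Comparison with $f=0$ gives

$$\lambda\|f_{\lambda,t}\|_K^2\le\mathcal E(0,t)\lesssim\mathbb EV(0)\lesssim s^{-2}.$$

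The middle step is Jensen's inequality if $t<0$. If $t>0$, it follows from $\log a\le a-1$ and $tV(0)\le4M^2$. Taking $C_K=\kappa\|f_{\lambda,t}\|_K^2$ in (7) gives

$$\delta\lesssim s^{1+\tau/2}\big(1+s^2\|f_{\lambda,t}\|_K^2\big).\tag{8}$$

Therefore $\delta\lesssim s^{1-\tau/2}$, and (6) improves the norm bound to $\|f_{\lambda,t}\|_K^2\lesssim s^{-2\tau}\le s^{-2}$. Now (8) gives $\delta\lesssim s^{1+\tau/2}$, so the right side of (6) is $\lesssim\lambda$. □

## 3. Counterexamples

This section shows why the statement had to change. It plays no part in the proofs above.

Take $X=[0,1]^n$, $Y=[-1,1]$ and $K\equiv1$, so that $\mathcal H_K^n$ is the Euclidean space of constant vectors $c\in\mathbb R^n$. With the Legendre polynomials $P_1(y)=y$ and $P_3(y)=(5y^3-3y)/2$, consider the densities

$$p_j(x,y)=\tfrac12+\tfrac14x^1P_j(y),\qquad j=1,3,$$

where $x^1$ is the first coordinate. Both take values in $[1/4,3/4]$, are $2$-Lipschitz, and have uniform marginal on $X$. The regression function is $x^1/6$ for $p_1$ and $0$ for $p_3$. The boundary layer of width $s$ has measure at most $\min\{1,2ns\}$. Thus Assumptions 1 and 2 hold with $c_l=1/4$, $c_h=2n$ and any $\tau\in(0,1/4]$.

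Write $L(c)=\mathcal E(c,t)+\lambda|c|^2$. For $t>0$ this function is convex, by the convexity of $V$ and Hölder's inequality.

### 3.1. Fixed Tilt

**Proposition 2.** *For the density $p_1$ and every fixed $t\ne0$, we have $\|f_{\lambda,t}\|_K\to0$ as $m\to\infty$. For fixed $t<0$, this holds for every $\rho$ and $K$ satisfying Assumptions 1 and 2.*

For $p_1$, the left side of (4) therefore tends to $1/6$. The choice $C_K=1$ is admissible for large $m$, and with $\nu=0$ the right side tends to $0$. This disproves Theorem 2 of [5] and the consistency claim in its Remark 2.

**Proof of Proposition 2.** Let $t<0$. The event $|d|\le s^{2/3}$ has probability $O(s^{2/3})$. Outside it, $V(0)\le4M^2s^{-n-2}\exp(-s^{-2/3}/2)$. Hence $\mathbb Ee^{tV(0)}=1-O(s^{2/3})$, with a constant depending on $t$, and

$$\lambda\|f_{\lambda,t}\|_K^2\le\mathcal E(0,t)=O(s^{2/3}).$$

The claim follows because $\lambda\asymp s^\tau$ and $\tau<2/3$.

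Let $t>0$. Fix $\varepsilon\in(0,1)$ and let $|c|=\varepsilon$. For small $s$, the event

$$\tilde y\ge1-s^3,\qquad y\le-1+s^3,\qquad|d-s^2c|\le s^3$$

has probability $\gtrsim s^{3n+6}$. On this event, uniformly in $c$,

$$V(c)=s^{-n-2}\big(1-\tfrac12\varepsilon^2s^2+O(s^3)\big)\big(2+\varepsilon^2s^2+O(s^3)\big)^2=4s^{-n-2}+\big(2\varepsilon^2+O(s)\big)s^{-n}.$$

Since $L(0)\le4s^{-n-2}$, it follows for small $s$ that

$$L(c)-L(0)\ge\big(2\varepsilon^2+O(s)\big)s^{-n}-O\big(t^{-1}\log(1/s)\big)>0.$$

By convexity, $|f_{\lambda,t}|<\varepsilon$. □

### 3.2. Vanishing Tilt

**Proposition 3.** *For the density $p_3$, fix $\alpha>0$ and let $\theta=s^\alpha$ and $t=\theta s^{n+2}$. Then $\|f_{\lambda,t}-\nabla f_\rho\|_\rho\asymp\theta$ for large $m$. Consequently, if $\nu<n+2+\tau/2$, inequality (4) cannot hold with $C$ independent of $m$ and $t$.*

**Proof of Proposition 3.** For $|c|\le1$ we have $tV(c)\le10\theta$, so the weight $\phi_c=e^{tV(c)}/\mathbb Ee^{tV(c)}$ equals $1+O(\theta)$. Also $t|\nabla_cV|^2=4tV\omega|d|^2$. Writing $\operatorname{Cov}_{\phi_c}$ for covariance under this weight, we obtain

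$$\nabla^2L(c)=2\mathbb E[\phi_c\,\omega\,dd^\top]+t\operatorname{Cov}_{\phi_c}(\nabla_cV)+2\lambda I=2\mathbb E[\omega\,dd^\top]+O(\theta+\lambda)\longrightarrow2(2\pi)^{n/2}I,\tag{9}$$

uniformly on the unit ball.

Next, $\nabla L(0)=2\mathbb E[\omega\,\psi(\tilde y-y)\,d]/\mathbb Ee^{tV(0)}$, where

$$\psi(v)=ve^{\theta wv^2}=v+\theta wv^3+O(\theta^2)\qquad(|v|\le2).$$

Since $\psi$ is odd, the terms of $p_3(x,y)p_3(\tilde x,\tilde y)$ that are symmetric in $y,\tilde y$ contribute nothing. Moreover, $P_3$ is orthogonal to polynomials of degree at most two, and $\int_{-1}^1y^3P_3(y)\,dy=4/35$. Thus

$$\mathbb E[\psi(\tilde y-y)\mid x,\tilde x]=-\frac{d^1}8\int_{-1}^1\!\int_{-1}^1\psi(\tilde y-y)P_3(\tilde y)\,dy\,d\tilde y=-d^1\Big(\frac{\theta w}{35}+O(\theta^2)\Big).$$

As $\mathbb E[\omega w\,d^1d]\to\frac12\pi^{n/2}(1,0,\dots,0)^\top$, we get $|\nabla L(0)|\asymp\theta$. By (9), $L>L(0)$ on the unit sphere for large $m$, so the minimizer lies inside it. Integrating (9) along the segment from $0$ to the minimizer gives $|f_{\lambda,t}|\asymp|\nabla L(0)|\asymp\theta$. Since $\nabla f_\rho=0$, this is the first claim.

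Given $\nu<n+2+\tau/2$, choose $\alpha\in(0,\tau/2)$ with $\alpha\ge\nu-n-2$. With $C_K=1$, the number $A_t$ in (3) stays bounded. The right side of (4) is then $O(s^{\tau/2})$, whereas the left side has the larger order $s^\alpha$. □

**Remark 3.** In this example $f_\rho=0$, so the resolvent formula in Theorem 1 of [5] would force $f_{\lambda,t}=0$. The term $\beta$ in (5) therefore cannot be dropped, even when $\phi\to1$ uniformly.

## 4. Conclusions

The error analysis of tilted GL reduces to one energy estimate and one local lower bound. The main theorem of [5] is false as printed. It holds uniformly in $t$ once $|t|$ is replaced by $|t|s^{-\nu}$ in $A_t$ and $B_t$, with $\nu=n+3+\tau/2$, and the announced rate follows for $|t|\le s^\nu$. No exponent below $n+2+\tau/2$ gives a uniform bound in general. We have not determined the best exponent between these two values.
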